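\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\An}{\mathfrak{A}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title[Sums of arbitrary rank statistics]{Testing independence in high dimensions with sums of arbitrary rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study tests of mutual independence of $m$ continuous variables that add up a rank statistic, computed from $n$ observations, over all pairs of variables. Leung and Drton proved that such sums are asymptotically normal under the null hypothesis for a class of U-statistics with order of degeneracy at most two. We show that, for arbitrary pairwise rank statistics and every $m$, the null distribution is close to the one obtained by treating all pairs as independent, given one parity bit for each variable. The characteristic functions differ by at most $2/\sqrt{n-1}$, and this order is optimal. The Kolmogorov distance is $O(n^{-1/2}\log^5 n)$ if $m\ge n$ and all pairs use the same statistic, which is optimal up to the logarithms. Without these restrictions it is $O(n^{-1/4}\log^{5/2}n)$. The constants are absolute. As consequences, we determine all possible limit laws, give a necessary and sufficient condition for asymptotic normality, and extend the theorem of Leung and Drton to every nonconstant rank-based kernel.
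\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose we have $n$ independent observations of a random vector $(X^{(1)},\dots,X^{(m)})$ with continuous marginals, where $m$ may be far larger than $n$. Our subject is rank tests of
\begin{equation}\label{eq:H0}
H_0:\; X^{(1)},\dots,X^{(m)}\text{ are mutually independent}.
\end{equation}
Most such tests compute a measure of association for each of the $N=\binom m2$ pairs of variables and then aggregate the results. Under $H_0$ any two of these measures are independent, but the whole collection is not. This dependence is the main obstacle to finding critical values.

For Gaussian data, \citet{Schott} showed that the sum of squared Pearson correlations is asymptotically normal. \citet{LD} treated rank correlations that are U-statistics. Their main result, Theorem~4.1, gives normal limits as $m,n\to\infty$ for the sum of the correlations, for the sum of their squares, and for an unbiased version of the latter. The kernel must be fixed, have order of degeneracy one or two, and satisfy a condition on its conditional expectations (their Assumption~2.2).

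Later work has treated further statistics, one class at a time. Maxima were studied by \citet{HCL} and \citet{DHS}, their joint behavior with sums by \citet{WLFM}, and Chatterjee's coefficient by \citet{Xia}. \citet{ZWF} obtain the joint limit of sums of fixed even powers and the maximum; see also \citet{Shi}. They cover linear rank statistics and U-statistics of degeneracy at most two, under structural conditions and a growth restriction on $m$. Error bounds are available for norms of nondegenerate U-statistics \citep{CD}. One can also regard the test statistic as a U-statistic of degree two in the $m$ rank vectors and apply general theorems, such as those of \citet{JJ} or \citet{Dobler}. Their conditions and error terms then have to be evaluated for the statistic at hand.

We show that no condition on the pairwise statistic is needed to remove the dependence. Let $S$ be any sum of pairwise rank statistics. Let $S^*$ be the sum obtained by drawing its terms independently, given only whether each of the $m$ rank vectors is an even or an odd permutation. Then, under $H_0$,
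\[
\sup_x|P(S\le x)-P(S^*\le x)|\longrightarrow0\qquad\text{as }n\to\infty,
\]
at a polynomial rate that is uniform in $m$ and in the pairwise statistics. The classical theory of independent summands, including its non-Gaussian limits and its necessary conditions, thereby becomes available for $S$. To our knowledge, no comparison of this generality has been proved before. The closest precedents are the universal Poisson and normal approximations for monochromatic edges in randomly colored graphs \citep{BDM,Fang}. In our setting they concern one particular pairwise statistic, which reappears in Section~\ref{sec:opt}.

The proof rests on the fact that the alternating group has no small nontrivial representations. That this property leads to mixing is the idea of \citet{Gowers}, and for $m=3$ our basic inequality is, up to a constant, his inequality for products of three sets. The new point is that the error does not grow with $m$. Passing from product test functions to distribution functions is a strategy of \citet{GKM}, whose reduction has a loss that grows with the number of summands. We avoid that loss with the help of an inverse theorem for concentration functions of a kind introduced by Arak \citep{AZ,EGZ}.

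Sections~\ref{sec:rank} and~\ref{sec:stat} describe the pairwise statistics and their sums. Section~\ref{sec:null} contains the main theorem and its consequences, and Section~\ref{sec:opt} gives lower bounds. Section~\ref{sec:disc} discusses what remains open. The longer arguments are in the appendices.

\subsection{Notational convention}
All probabilities are computed under $H_0$. The symmetric and alternating groups are $\Sn$ and $\An$, the sign of a permutation is $\sgn$, and $\Pi$ is a uniform element of $\Sn$. We write $Z$ for a standard normal variable, $\Longrightarrow$ for weak convergence, and
\[
d_K(X,Y)=\sup_x|P(X\le x)-P(Y\le x)|.
\]
The letter $C$ denotes an absolute constant that may change from line to line. Sums and products over $p<q$ run over $1\le p<q\le m$.

\section{Rank statistics as functions of permutations}\label{sec:rank}

Let $\mathbf R^{(p)}\in\Sn$ send $i$ to the rank of the $i$-th observation of $X^{(p)}$. Under $H_0$, these $m$ permutations are independent and uniform. Define
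\[
\Pi^{(pq)}=\mathbf R^{(q)}\circ(\mathbf R^{(p)})^{-1}.
\]
The $n$ rank pairs of variables $p$ and $q$ form the set $\{(i,\Pi^{(pq)}(i)):1\le i\le n\}$. Hence the statistics that depend symmetrically on these rank pairs are exactly the variables $g(\Pi^{(pq)})$ with $g:\Sn\to\R$. We call any such $g$ a \emph{pairwise rank statistic}.

\begin{example}[U-statistics]\label{ex:U}
Let $h$ be a symmetric function of $k$ points in $\R^2$ that depends only on their coordinatewise ranks. Assume that under independence $h$ has mean zero and is not almost surely zero. Its U-statistic is
\[
U_h(\pi)=\binom nk^{-1}\sum_{i_1<\dots<i_k}h\big((i_1,\pi(i_1)),\dots,(i_k,\pi(i_k))\big).
\]
Kendall's tau, Hoeffding's $D$ and the Bergsma--Dassios statistic are of this form. The order of degeneracy $d\in\{1,\dots,k\}$ is the least number of arguments given which $h$ has a nonzero conditional expectation. Following \citet{LD}, we also set $W_h=U_{h^W}$, where $h^W$ is the symmetrization of $h(z_1,\dots,z_k)h(z_{k+1},\dots,z_{2k})$.
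\end{example}

\begin{example}[Other statistics]
Linear rank statistics with arbitrary scores, Chatterjee's coefficient, Kolmogorov--Smirnov statistics of the empirical copula, and the length of the longest increasing subsequence are all pairwise rank statistics. So is any transform of them, such as a thresholded value or a p-value.
\end{example}

\begin{example}[The sign]\label{ex:sign}
Put $\sigma_p=\sgn\mathbf R^{(p)}$. Then $\sgn\Pi^{(pq)}=\sigma_p\sigma_q$, and
\begin{equation}\label{eq:V}
V:=\sum_{p<q}\sigma_p\sigma_q=\frac12\Big\{\Big(\sum_p\sigma_p\Big)^2-m\Big\}.
\end{equation}
Thus $2V/m\Longrightarrow Z^2-1$ as $m\to\infty$, whereas a sum of $N$ independent signs is asymptotically normal.
\end{example}

We will see that the last example is the only obstruction to treating the pairs as independent. Call $g$ \emph{balanced} if each of $g$ and $g^2$ has the same average over even permutations as over odd ones. For nonconstant $g$, let
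\[
\beta_3(g)=\E|g(\Pi)-\E g(\Pi)|^3\big/\{\Var g(\Pi)\}^{3/2}.
\]
The next lemma is proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:U}
Fix $h$ as in Example~\ref{ex:U} and an integer $r\ge1$. Let $g=U_h^r$ or $g=W_h$. For all large $n$, the function $g$ is balanced and nonconstant, and $\beta_3(g)$ is bounded in $n$.
\end{lemma}

\section{Test statistics}\label{sec:stat}

\subsection{Sums of pairwise rank statistics}
Given arbitrary functions $g_{pq}:\Sn\to\R$, which may depend on $m$ and $n$, let
\begin{equation}\label{eq:S}
S=\sum_{p<q}g_{pq}(\Pi^{(pq)}).
\end{equation}
This form allows for weights and for leaving out pairs. We call $S$ \emph{homogeneous} if all $g_{pq}$ equal one function $g$. The statistics $S_h$, $T_h$ and $Z_h$ of \citet{LD} are the homogeneous sums with $g=U_h^2-\E U_h^2$, $g=W_h$ and $g=U_h$, respectively. The $\Pi^{(pq)}$ are uniform and pairwise independent, so a homogeneous sum has variance $N\Var g(\Pi)$.

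\subsection{Sums with independent terms}
Given the signs $\sigma_1,\dots,\sigma_m$, let $\Pi_*^{(pq)}$, $p<q$, be \emph{independent}, with $\Pi_*^{(pq)}$ uniform on the permutations of sign $\sigma_p\sigma_q$. Define
\begin{equation}\label{eq:Sstar}
S^*=\sum_{p<q}g_{pq}(\Pi_*^{(pq)}).
\end{equation}
In the homogeneous case, $S^*$ adds up $N_+=(N+V)/2$ independent values of $g$ at even permutations and $N_-=(N-V)/2$ independent values at odd ones.

If $g$ has the same distribution on the two classes, then $S^*$ is simply a sum of $N$ i.i.d.\ copies of $g(\Pi)$. This happens, for instance, for the squares of Kendall's tau and Spearman's rho when $n\equiv2,3\pmod4$, since reversing the ranks is then an odd permutation.

\section{Null distributions}\label{sec:null}

Our main result compares \eqref{eq:S} and \eqref{eq:Sstar} in finite samples.

\begin{theorem}\label{thm:main}
Assume $H_0$, and let $n\ge6$ and $m\ge2$.
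\begin{enumerate}
\item For all functions $f_{pq}:\Sn\to\mathbb C$ with $|f_{pq}|\le1$,
\[
\Big|\E\prod_{p<q}f_{pq}(\Pi^{(pq)})-\E\prod_{p<q}f_{pq}(\Pi_*^{(pq)})\Big|\le\frac2{\sqrt{n-1}}.
\]
\item For every homogeneous sum,
\[
d_K(S,S^*)\le\frac{C(\log n)^5}{\sqrt{\min(m,n)}}.
\]
\item For every sum of the form \eqref{eq:S},
\[
d_K(S,S^*)\le\frac{C(\log n)^{5/2}}{n^{1/4}}.
\]
\end{enumerate}
\end{theorem}

With $f_{pq}=\exp(itg_{pq})$, part (i) bounds the difference of the characteristic functions of $S$ and $S^*$, uniformly in $t$. It applies equally to the joint characteristic function of any number of sums. With $f_{pq}=\one\{g_{pq}\le y\}$, it gives the same bound for the distribution function of a maximum.

The theorem reduces the limit theory of homogeneous sums to classical results, with the following outcome. Centering and scaling constants can be absorbed into $g_n$.

\begin{corollary}\label{cor:limits}
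Let $m=m(n)\to\infty$, and let $S$ be the homogeneous sum formed from an arbitrary function $g_n:\Sn\to\R$.
\begin{enumerate}
\item Every weak limit of $S$ is the law of $I+\beta Z^2$, where $\beta\in\R$ and $I$ is infinitely divisible and independent of $Z$. Each such law is the limit for some choice of $m(n)$ and $g_n$.
\item Suppose $g_n(\Pi)$ has mean zero and variance one. Then $S/\sqrt N\Longrightarrow Z$ if and only if
\[
\E[g_n(\Pi)\sgn\Pi]\to0\quad\text{and}\quad
\E\big[g_n(\Pi)^2\one\{|g_n(\Pi)|>\delta m\}\big]\to0\ \text{ for all }\delta>0.
\]
\end{enumerate}
\end{corollary}

For balanced statistics the signs do not affect the normal approximation.

\begin{corollary}\label{cor:normal}
Let $n\ge6$ and $m\ge2$. If $S$ is homogeneous and $g$ is balanced and nonconstant, then
\[
d_K\Big(\frac{S-\E S}{\sqrt{\Var S}},Z\Big)\le C\Big(\frac{\beta_3(g)}m+\frac{\log n}{\sqrt n}\Big).
\]
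In particular, for every kernel $h$ in Example~\ref{ex:U} and all large $n$, the standardized versions of $S_h$, $T_h$ and $Z_h$ are within $C_h(m^{-1}+n^{-1/2}\log n)$ of $Z$, where $C_h$ depends only on $h$.
\end{corollary}

The scaling factors in Theorem~4.1 of \citet{LD} are the leading terms of the exact standard deviations. Corollary~\ref{cor:normal} therefore contains that theorem, and it removes both the restriction $d\le2$ and their Assumption~2.2. By Lemma~\ref{lem:U}, it also covers sums of any fixed power of $U_h$, with no restriction on the growth of $m$.

The signs can be eliminated altogether by working with p-values. Among the permutations with the same sign as $\Pi^{(pq)}$, let $G_{pq}^>$ and $G_{pq}^=$ be the fractions at which $g_{pq}$ exceeds and equals its observed value. Put $P_{pq}=G_{pq}^>+\Xi_{pq}G_{pq}^=$, where the $\Xi_{pq}$ are i.i.d.\ uniform on $[0,1]$ and independent of the data. Fisher's rule for independent p-values then gives a test of $H_0$ whose size is asymptotically correct, uniformly in the dimension.

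\begin{corollary}\label{cor:fisher}
For $n\ge6$, $m\ge2$ and arbitrary functions $g_{pq}$,
\[
d_K\Big(-2\sum_{p<q}\log P_{pq},\ \chi^2_{2N}\Big)\le\frac{C\log n}{\sqrt n}.
\]
\end{corollary}

The corollaries are proved in Appendix~\ref{app:null}. We now prove the theorem, using lemmas from Appendices~\ref{app:tech} and~\ref{app:null}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work conditionally on $\sigma_1,\dots,\sigma_m$ and average over the signs at the end. Set
\[
\eps=2/\sqrt{n-1}<1,\qquad L=1+\log(1/\eps).
\]
Fix a permutation $t_p$ of sign $\sigma_p$ and write $\mathbf R^{(p)}=t_px_p$. Then $x_1,\dots,x_m$ are independent and uniform on $\An$, and
\[
\Pi^{(pq)}=t_q(x_qx_p^{-1})t_p^{-1}.
\]
Replacing the elements $x_qx_p^{-1}$ by independent uniform elements of $\An$ produces the array $(\Pi_*^{(pq)})$. For $n\ge6$, each nontrivial irreducible complex representation of $\An$ has dimension at least $n-1$ \citep[Section~2.5]{JK}. Lemma~\ref{lem:product} thus applies with $D=n-1$. Its case $j_{pq}\equiv0$ is the conditional form of (i).

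For (ii) and (iii), number the pairs by $l=1,\dots,N$ and write $S=\sum_l\xi_l$ and $S^*=\sum_l\xi_l^*$. The $\xi_l^*$ are independent, take finitely many values, and have the same marginal laws as the $\xi_l$. It is enough to bound
\begin{equation}\label{eq:onesided}
P(S^*<x)-P(S<x)
\end{equation}
from above for all $x$, because changing $g_{pq}$ to $-g_{pq}$ gives the opposite inequality.

Fix $x$. We may assume that $P(S^*<x)\ge\eps$. There is then a smallest $w>0$ with $P(x-w\le S^*<x)\ge\eps$, and by rescaling we may take $w=1$. Minimality of $w$ gives
\begin{equation}\label{eq:gap}
P(S^*\le x-1)\ge P(S^*<x)-\eps.
\end{equation}
Since $P(x-1\le S^*\le x)\ge\eps$, Lemma~\ref{lem:inverse} applies to the $\xi_l^*$. Subtract its constants $a_l$ from $\xi_l$ and $\xi_l^*$, and subtract $\sum_la_l$ from $x$. We obtain a set
\[
K=\Big\{\sum_{i=1}^rc_iu_i:c_i\in\{-1,0,1\}\Big\}+[-1,1],\qquad r\le CL,
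\]
such that
\begin{equation}\label{eq:structure}
\sum_lP(\xi_l^*\notin K)\le CL^2,\qquad\sum_l\E\min\{(\xi_l^*)^2,1\}\le C\eps^{-3}.
\end{equation}
Summands that had equal laws still have equal laws.

In this situation, Lemma~\ref{lem:general} shows that
\[
P(S^*\le x-1)-P(S<x)\le C\eps^{1/2}L^{5/2}.
\]
Together with \eqref{eq:gap}, this bounds \eqref{eq:onesided} and proves (iii). If the original sum is homogeneous and $|V|\le N/2$, then Lemma~\ref{lem:homog} bounds the same difference by $CL^5/\sqrt{\min(m,n)}$. As $\E V^2=N$, the remaining sign vectors have total probability at most $4/N$. This proves (ii).
\end{proof}

\section{Aspects of optimality}\label{sec:opt}

Example~\ref{ex:sign} shows that the signs cannot be omitted from the definition of $S^*$. Nor can $d_K$ be replaced by total variation distance in Theorem~\ref{thm:main}(iii). Indeed, for $m=3$ one can choose the $g_{pq}$ so that $S$ determines all three permutations. These satisfy $\Pi^{(13)}=\Pi^{(23)}\Pi^{(12)}$, while their starred versions do so only with probability $2/n!$.

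As for the rates, the birthday problem shows that $n^{-1/2}$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $S$ be the homogeneous sum with $g(\pi)=\one\{\pi(1)=1\}$. As $n\to\infty$:
\begin{enumerate}
\item for $m=\lceil\sqrt n\rceil$, we have $P(S^*=0)-P(S=0)\sim(6\sqrt{en})^{-1}$;
\item $\liminf_{m\to\infty}d_K(S,S^*)\ge(1+o(1))(3\sqrt{\pi n})^{-1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Since $\one\{S=0\}=\prod_{p<q}\{1-g(\Pi^{(pq)})\}$, the first claim shows that Theorem~\ref{thm:main}(i) is optimal up to the constant. The second shows that Theorem~\ref{thm:main}(ii), as a bound over all $m\ge n$, is optimal up to the logarithmic factor.

\section{Discussion}\label{sec:disc}

Under $H_0$, the distribution of a sum of pairwise rank statistics is determined, up to a uniformly small error, by the distributions of its individual terms on even and on odd permutations. Because the functions $g_{pq}$ may differ between pairs, parts (i) and (iii) of Theorem~\ref{thm:main} also apply to permutation tests that do not use ranks. Fix any data, possibly with ties or vector-valued variables, and shuffle the observations of each variable independently. A pairwise statistic that is symmetric in the observations, such as Pearson correlation or distance covariance, then becomes a function of the relative permutation.

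We have not determined the optimal rate in part (iii). Up to logarithms it lies between $n^{-1/2}$ and $n^{-1/4}$. We also do not know whether the logarithms in part (ii) are needed. Our bounds concern the worst case, and a particular statistic may converge faster than Corollary~\ref{cor:normal} indicates. Finally, the argument relies on the uniformity of the rank vectors, so it gives no information about alternatives.

\appendix

\section{Technical lemmas}\label{app:tech}

In the first two lemmas, $G$ is a finite group whose nontrivial irreducible complex representations all have dimension at least $D$, and $x_1,x_2,\dots$ are independent uniform elements of $G$. For a function $f$ on $G$, the mean $\E f$ and the norm $\|f\|_2$ refer to the uniform distribution.

\begin{lemma}\label{lem:variance}
Let $f_1,\dots,f_k:G\to\mathbb C$ satisfy $|f_p|\le1$, and put
\[
\Phi=\frac1{|G|}\sum_{y\in G}\prod_{p=1}^kf_p(yx_p^{-1}),\qquad a=\E\Phi=\prod_{p=1}^k\E f_p.
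\]
Then $\E|\Phi-a|^2\le(1-|a|^2)^2/D$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of functions $\psi(z)=\langle\rho(z)v,v\rangle$, where $\rho$ is a finite-dimensional unitary representation of $G$ and $\|v\|\le1$. Tensor products show that $\mathcal C$ is closed under multiplication.

Given such a $\psi$, write $v=v_0+\sum_{i\ge1}v_i$, where $v_0$ is invariant and the $v_i$ lie in mutually orthogonal nontrivial irreducible subspaces of dimensions $d_i\ge D$. By Schur orthogonality, $\langle\rho(\cdot)v_i,v_i\rangle$ has mean zero and $L^2$ norm $\|v_i\|^2/\sqrt{d_i}$. Hence $\E\psi=\|v_0\|^2$, and the triangle inequality gives
\begin{equation}\label{eq:pd}
\|\psi-\E\psi\|_2\le(1-\E\psi)/\sqrt D.
\end{equation}
This is a form of the standard mixing estimate for such groups; compare \citet{BT}.

The left regular representation shows that $\psi_p(z)=|G|^{-1}\sum_uf_p(z^{-1}u)\overline{f_p(u)}$ belongs to $\mathcal C$. Its mean is $\alpha_p=|\E f_p|^2$. Set
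\[
\Psi_j=\psi_1\cdots\psi_j,\qquad b_j=\E\Psi_j,\qquad A_j=\alpha_1\cdots\alpha_j,
\]
with $\Psi_0=b_0=A_0=1$. Expand $|\Phi|^2$ as a sum over $y$ and $y'$, and put $z=y'y^{-1}$. This gives $\E|\Phi|^2=b_k$, so that $\E|\Phi-a|^2=b_k-A_k$. Applied to $f_1,\dots,f_j$, the same identity shows that $b_j\ge A_j$.

Now apply \eqref{eq:pd} to both $\Psi_{j-1}$ and $\psi_j$. By the Cauchy--Schwarz inequality,
\[
b_j-\alpha_jb_{j-1}=\E[(\Psi_{j-1}-b_{j-1})(\psi_j-\alpha_j)]\le\frac{(1-b_{j-1})(1-\alpha_j)}D\le\frac{(1-A_{j-1})(1-\alpha_j)}D.
\]
If $D(b_{j-1}-A_{j-1})\le(1-A_{j-1})^2$, it follows that
\begin{align*}
D(b_j-A_j)&\le\alpha_j(1-A_{j-1})^2+(1-A_{j-1})(1-\alpha_j)\\
&=(1-A_{j-1})(1-A_j)\le(1-A_j)^2.
\end{align*}
Since $A_k=|a|^2$, induction on $j$ proves the lemma.
\end{proof}

The factor $1-|a|^2$ is what makes the errors telescope in the next proof. Besides a product, the lemma allows an arbitrary bounded function of a sum whose terms are rarely nonzero.

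\begin{lemma}\label{lem:product}
Let $Y_{pq}=x_qx_p^{-1}$ for $1\le p<q\le m$, and let the $Y_{pq}^*$ be independent and uniform on $G$. Let $f_{pq}:G\to\mathbb C$ and $c:\R\to\mathbb C$ have modulus at most one, and let $j_{pq}:G\to\R$. Define
\[
F(Y)=c\Big(\sum_{p<q}j_{pq}(Y_{pq})\Big)\prod_{p<q}f_{pq}(Y_{pq}),\qquad
\lambda_q=\sum_{p=1}^{q-1}P(j_{pq}(Y_{pq})\ne0),
\]
as well as $\lambda=\sum_q\lambda_q$ and $\kappa=\sum_q\lambda_q^2$. Then
\[
|\E F(Y)-\E F(Y^*)|\le\frac{2(1+\lambda)}{\sqrt D}+\sqrt{2(1+\lambda)\kappa}+\kappa.
\]
\end{lemma}

\begin{proof}
For $2\le q\le m$, let $M_q=\prod_{p=1}^{q-1}f_{pq}(Y_{pq})$ and $J_q=\sum_{p=1}^{q-1}j_{pq}(Y_{pq})$. With $\delta_s$ the point mass at $s$, define the finitely supported complex measures
\[
\nu_q=\E[M_q\delta_{J_q}],\qquad\nu_q^x=\E[M_q\delta_{J_q}\mid x_1,\dots,x_{q-1}],\qquad
\mu_q=\E[M_2\cdots M_q\,\delta_{J_2+\dots+J_q}],
\]
and $\mu_1=\delta_0$. Let $\|\cdot\|$ be the total variation norm, and put
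\[
\Delta_q=\E\|\nu_q^x-\nu_q\|,\qquad\omega_q=\prod_{s>q}\|\nu_s\|\le1.
\]
Conditioning on $x_1,\dots,x_{q-1}$ shows that $\|\mu_q-\mu_{q-1}*\nu_q\|\le\Delta_q$. For fixed $q$, the variables $Y_{1q},\dots,Y_{q-1,q}$ are independent and uniform. Therefore $\E F(Y^*)$ is the integral of $c$ against $\nu_2*\dots*\nu_m$, while $\E F(Y)$ is its integral against $\mu_m$. Telescoping yields
\begin{equation}\label{eq:telescope}
|\E F(Y)-\E F(Y^*)|\le\|\mu_m-\nu_2*\dots*\nu_m\|\le\sum_q\Delta_q\omega_q.
\end{equation}

Let $f_{pq}^0=f_{pq}\one\{j_{pq}=0\}$ and $a_q=\prod_{p=1}^{q-1}\E f_{pq}^0$. To bound $\Delta_q$, we split $\nu_q^x$ into three parts according to the number of indices $p$ with $j_{pq}(Y_{pq})\ne0$.

\emph{No such index.} This part is $\Phi\delta_0$, where $\Phi$ is as in Lemma~\ref{lem:variance} for the functions $f_{pq}^0$. It contributes at most $(1-|a_q|^2)/\sqrt D\le2(1-|a_q|)/\sqrt D$.

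\emph{One such index.} The event $Y_{pq}=u$ means that $x_q=ux_p$. So this part is the sum, over all $p$ and $u$ with $j_{pq}(u)\ne0$, of
\[
\frac{f_{pq}(u)}{|G|}\Big\{\prod_{p'<q,\ p'\ne p}f_{p'q}^0(ux_px_{p'}^{-1})\Big\}\delta_{j_{pq}(u)}.
\]
The arguments $ux_px_{p'}^{-1}$ are independent and uniform. The product in braces thus has modulus at most one and a mean of modulus at least $|a_q|$, so its variance is at most $2(1-|a_q|)$. This part contributes at most $\lambda_q\sqrt{2(1-|a_q|)}$.

\emph{Two or more such indices.} This event has probability at most $\lambda_q^2/2$, so the contribution is at most $\lambda_q^2$.

Altogether,
\begin{equation}\label{eq:Delta}
\Delta_q\le\frac{2(1-|a_q|)}{\sqrt D}+\lambda_q\sqrt{2(1-|a_q|)}+\lambda_q^2.
\end{equation}
Since $\|\nu_q\|\le|a_q|+\lambda_q$ and $(1-\|\nu_q\|)\omega_q=\omega_q-\omega_{q-1}$, we have
\[
\sum_q(1-|a_q|)\omega_q\le1+\lambda.
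\]
Insert \eqref{eq:Delta} into \eqref{eq:telescope} and apply the Cauchy--Schwarz inequality to the middle term. This gives the claim.
\end{proof}

The next lemma is an inverse theorem of the kind found in \citet[Chapter~II]{AZ}. We prove the version that we need. The greedy selection in the proof is a standard device of inverse Littlewood--Offord theory \citep{TV}, and the union bound that follows it is modeled on sample compression arguments in learning theory. For a possibly empty tuple $u=(u_1,\dots,u_r)$ of real numbers, let
\[
K(u)=\Big\{\sum_ic_iu_i:c_i\in\{-1,0,1\}\Big\}+[-1,1].
\]

\begin{lemma}\label{lem:inverse}
Let $0<\eps\le1$ and $L=1+\log(1/\eps)$. Let $\xi_1,\dots,\xi_N$ be independent and take finitely many values. Suppose that their sum lies in some closed interval of length one with probability at least $\eps$. Then there are a tuple $u$ of length at most $CL$ and numbers $a_l$ such that
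\[
\sum_lP(\xi_l-a_l\notin K(u))\le CL^2,\qquad\sum_l\E\min\{(\xi_l-a_l)^2,1\}\le C\eps^{-3}.
\]
Variables with the same law receive the same $a_l$.
\end{lemma}

\begin{proof}
Let $(\xi_l')$ be an independent copy of $(\xi_l)$. Put $d_l=\xi_l-\xi_l'$ and $\Lambda=\sum_l\E\min\{d_l^2,1\}$. The concentration inequality of \citet{Esseen} states that $\sum_l\xi_l$ lies in any interval of length one with probability at most $C\Lambda^{-1/2}$. Hence $\Lambda\le C\eps^{-2}$.

Go through $l=1,\dots,N$ in order, and select $l$ if $d_l\notin K(v)$, where $v$ lists the differences selected so far. Let $\mathcal J$ be the set of selected indices. The sums of $|d_l|$ over two distinct subsets of $\mathcal J$ differ by more than one, as can be seen from the last index at which the subsets differ. Moreover, $\mathcal J$ is determined by the unordered pairs $\{\xi_l,\xi_l'\}$. Given these pairs, $\sum_l\xi_l$ is a constant plus $\sum_lb_l|d_l|$, with independent fair bits $b_l$. Its conditional probability of lying in a closed interval of length one is therefore at most $2^{-|\mathcal J|}$. With $r_0=\lceil\log_2(2/\eps)\rceil$, we conclude that $P(|\mathcal J|<r_0)\ge\eps/2$.

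Let $A$ be the minimum of $\sum_lP(d_l\notin K(u))$ over tuples of length less than $r_0$, and let $u$ attain it. Fix an index set $J$ with $|J|<r_0$. If $\mathcal J=J$, then $|d_l|>1$ for $l\in J$, and $d_l\in K((d_i)_{i\in J})$ for $l\notin J$. Given $(d_i)_{i\in J}$, the second condition has probability at most $\exp(|J|-A)$. Summing over $J$, we get
\[
\frac\eps2\le\exp(r_0-A)\sum_{|J|<r_0}\prod_{l\in J}P(|d_l|>1)\le\exp(r_0-A)(1+\Lambda)^{r_0}.
\]
It follows that $A\le CL^2$.

Finally, let $a_l$ be the smallest minimizer, over the support of $\xi_l$, of
\[
a\longmapsto P(\xi_l-a\notin K(u))+\eps^2\,\E\min\{(\xi_l-a)^2,1\}.
\]
Each minimum is at most the average over $a=\xi_l'$. So the minima add up to at most $A+\eps^2\Lambda\le CL^2$. Both claims follow, since $\eps L^2\le C$.
\end{proof}

For positive integers $R$ and $B$, an \emph{$(R,B)$-progression} is a set
\[
\mathcal Q=\mathcal P+[-B,B],\qquad\mathcal P=\Big\{\sum_{i=1}^Rc_i\gamma_i:c_i\in\mathbb Z,\ |c_i|\le B\Big\},
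\]
with arbitrary real generators $\gamma_i$. If $\phi(s)=\int e^{its}\hat\phi(t)\,dt$, we write $\|\phi\|_A=\int|\hat\phi(t)|\,dt$. The following bound does not depend on the sizes of the generators.

\begin{lemma}\label{lem:minorant}
For every $(R,B)$-progression $\mathcal Q$ there is a function $\phi$ with
\[
\one_{\mathcal Q\cap[1,\infty)}\le\phi\le\one_{(0,\infty)},\qquad\|\phi\|_A\le CR\log(2RB).
\]
\end{lemma}

\begin{proof}
Let $I_j=[2^j,2^{j+1})$ for $j\ge0$. Suppose that $\mathcal P$ meets $k\ge1$ of these intervals whose indices have the same parity, and pick a point of $\mathcal P$ in each. Every point exceeds twice the preceding one, so the $2^k$ subset sums are distinct. These sums are integer combinations of the $\gamma_i$ with coefficients bounded by $kB$. Hence $2^k\le(3kB)^R$, and
\[
k\log2\le R\log(3RB)+R\log(k/R)\le R\log(3RB)+k/e.
\]
Thus $k\le CR\log(2RB)$. If $\mathcal Q$ meets $I_j$ and $2^j\ge2B$, then $\mathcal P$ meets $I_{j-1}\cup I_j\cup I_{j+1}$. The set $\mathcal I=\{j\ge0:\mathcal Q\cap I_j\ne\emptyset\}$ therefore has at most $CR\log(2RB)$ elements.

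Fix a smooth $\psi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}s)=1$ for $s>0$. Let $\phi(s)$ be the sum of $\psi(2^{-j}s)$ over $j\in\mathcal I\cup(\mathcal I+1)$. This function satisfies the two inequalities. The bound on its norm holds because $\|\cdot\|_A$ is invariant under dilations.
\end{proof}

A special case yields a smoothing inequality of a familiar type.

\begin{lemma}\label{lem:smoothing}
If $\sup_t|\E e^{itX}-\E e^{itY}|\le\eps$, then for $0<a\le b$ and $c\in\R$,
\[
d_K(X,Y)\le C\eps\log(2b/a)+\sup_yP(y\le Y\le y+a)+P(|Y-c|>b).
\]
\end{lemma}

\begin{proof}
We may assume that $a=1$ and $c=0$. Take $\phi$ from Lemma~\ref{lem:minorant} with $R=1$, $\gamma_1=0$ and $B=\lceil3b\rceil$. For $x'=\min(x,b+1)$,
\begin{align*}
P(X<x)\ge\E\phi(x'-X)&\ge\E\phi(x'-Y)-C\eps\log(2b)\\
&\ge P(Y\le x-1)-P(|Y|>b)-C\eps\log(2b).
\end{align*}
The same argument for $-X$ and $-Y$ gives the other direction.
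\end{proof}

\section{Proofs for Section~\ref{sec:rank}}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
First let $g=U_h^r$. Both $g$ and $g^2$ are linear combinations of indicators of events that prescribe $\pi$ in at most $2rk$ positions. If $n\ge2rk+2$, then exchanging the values at two other positions maps such an event onto itself and reverses the sign. So $g$ is balanced.

We use three classical facts about a U-statistic with a fixed bounded kernel and order of degeneracy $d$. Every even moment of $n^{d/2}U_h$ is bounded in $n$ \citep[Lemma~5.2.2B]{Serfling}. The sequence $n^{d/2}U_h$ converges weakly to a nonzero multiple Wiener--It\^o integral $Y$ of order $d$ \citep{DM}. Such an integral has a density \citep{Shigekawa}. It follows that $\Var\{(n^{d/2}U_h)^r\}\to\Var(Y^r)>0$ and that $\E|n^{d/2}U_h|^{3r}$ is bounded. Hence $\beta_3(g)$ is bounded for large $n$.

The kernel $h^W$ is symmetric and rank-based and has mean zero. The case $r=1$ therefore covers $W_h$, provided that $h^W$ is not almost surely zero. We may take the observations to be uniform on $[0,1]^2$. Since $h$ is symmetric and nonzero, polarization provides a bounded real function $\varphi$ on $[0,1]^2$ with $\int h\,\varphi^{\otimes k}\ne0$. Then $\int h^W\varphi^{\otimes2k}=(\int h\,\varphi^{\otimes k})^2\ne0$, as required.
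\end{proof}

\section{Proofs for Section~\ref{sec:null}}\label{app:null}

In the next three lemmas we keep the setting reached in the proof of Theorem~\ref{thm:main}. In particular, the signs are fixed and \eqref{eq:structure} holds. A star indicates that a quantity is computed from the $\xi_l^*$ in place of the $\xi_l$. We set $B=\lceil\eps^{-4}\rceil$.

\begin{lemma}\label{lem:contain}
Let $v_l$ and $s_l$ be functions of $\xi_l^*$. Suppose that $v_l$ is a combination of fixed numbers $\gamma_1,\dots,\gamma_R$ with coefficients in $\{-1,0,1\}$, that $|s_l|\le1$, and that $(v_l,s_l)=(0,\xi_l^*)$ whenever $|\xi_l^*|\le1$. Then for each $y\in\R$ there is an $(R+1,B)$-progression that contains $y-\sum_l(v_l+s_l)$ with probability at least $1-C\eps$.
\end{lemma}

\begin{proof}
Both $\one\{v_l\ne0\}$ and $s_l^2$ are at most $\min\{(\xi_l^*)^2,1\}$. Apply Markov's and Chebyshev's inequalities with \eqref{eq:structure}. Outside an event of probability $C\eps$, at most $B$ of the $v_l$ are nonzero and $|\sum_l(s_l-\E s_l)|\le B$. We may thus take $\gamma_1,\dots,\gamma_R$ and $y-\sum_l\E s_l$ as generators.
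\end{proof}

\begin{lemma}\label{lem:homog}
If the original sum is homogeneous and $|V|\le N/2$, then
\[
P(S<x)\ge P(S^*\le x-1)-CL^5/\sqrt{\min(m,n)}.
\]
\end{lemma}

\begin{proof}
We may assume that $L^5\le\sqrt m$, as the claim is trivial otherwise. Write $S=H+J$, where
\[
H=\sum_l\xi_l\one\{\xi_l\in K\},\qquad J=\sum_l\xi_l\one\{\xi_l\notin K\}.
\]
Progressions are symmetric about zero. So Lemma~\ref{lem:contain}, with $y=0$ and generators $u_1,\dots,u_r$, gives an $(r+1,B)$-progression $\mathcal Q$ such that $P(H^*\notin\mathcal Q)\le C\eps$. The set $1+\mathcal Q-\mathcal Q$ lies in an $(r+1,2B+1)$-progression. Let $\phi$ be the function that Lemma~\ref{lem:minorant} provides for the latter progression. It satisfies $\|\phi\|_A\le CL^2$.

For $j\in\R$, define $y(j)=1+\max\{s\in\mathcal Q:s\le x-j-1\}$, and put $y(j)=x-j$ if this set is empty. In either case $y(j)\le x-j$. If $H\in\mathcal Q$ and $H+J\le x-1$, then $y(J)-H$ is at least one and belongs to $1+\mathcal Q-\mathcal Q$. Consequently,
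\begin{equation}\label{eq:sandwich}
\one\{H\in\mathcal Q,\ S\le x-1\}\le\phi(y(J)-H)\le\one\{S<x\},
\end{equation}
and the same holds for the starred variables.

The summands fall into two groups of sizes $N_+,N_-\ge N/4$, and within each group they have the same law. By \eqref{eq:structure}, $P(\xi_l\notin K)\le CL^2/N$ for every $l$. For each $t$, the variable $e^{ity(J)}e^{-itH}$ is therefore of the form treated in Lemma~\ref{lem:product}, with
\[
\lambda_q\le CL^2/m,\qquad\lambda\le CL^2,\qquad\kappa\le CL^4/m.
\]
Integrating against $\hat\phi(t)$, we obtain
\[
|\E\phi(y(J)-H)-\E\phi(y(J^*)-H^*)|\le CL^2\Big(\frac{L^2}{\sqrt n}+\frac{L^3}{\sqrt m}+\frac{L^4}m\Big)\le\frac{CL^5}{\sqrt{\min(m,n)}}.
\]
The claim now follows from \eqref{eq:sandwich} and the bound on $P(H^*\notin\mathcal Q)$.
\end{proof}

In general, a single summand may leave $K$ with large probability, and then Lemma~\ref{lem:product} cannot handle $J$ directly. We instead round the values outside $K$ to a set with few generators.

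\begin{lemma}\label{lem:general}
In all cases, $P(S<x)\ge P(S^*\le x-1)-C\eps^{1/2}L^{5/2}$.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{\eps L}\le1$, and let $(\xi_l')$ be an independent copy of $(\xi_l^*)$.

\emph{Step 1: the rounding.} Define a measure on $\R$ by
\[
M(A)=\sum_lP(\xi_l^*\notin K,\ \xi_l^*\in A)+\sum_lP(\xi_l^*\notin K,\ \xi_l^*-\xi_l'\in A).
\]
By \eqref{eq:structure}, its total mass is at most $CL^2$. Let $\Gamma$ consist of zero, the largest possible value of any summand, and the points $\min\{s:M((-\infty,s])\ge i\eta\}$ for integers $1\le i\le M(\R)/\eta$. Then $|\Gamma|\le CL^2/\eta$, and $M(I)\le\eta$ for every component $I$ of $\R\setminus\Gamma$.

The compact set $\Gamma+K$ contains both $\Gamma$ and $K$. For a possible value $s$ of a summand, let $T(s)$ be the smallest element of $\Gamma+K$ that is at least $s$. Put $\tilde S=\sum_lT(\xi_l)$. Then $\tilde S\ge S$, and $T(s)=s$ for $s\in K$.

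\emph{Step 2: the effect of rounding on independent summands.} We show that
\begin{equation}\label{eq:round}
d_K(S^*,\tilde S^*)\le C\eta L^2.
\end{equation}
Let $w_l(s)=P(\xi_l^*\le s<T(\xi_l^*))$. Write $I(y)$ for the component of $\R\setminus\Gamma$ containing $y$, with $I(y)=\emptyset$ if $y\in\Gamma$. Suppose that $v\in K$ and $\xi_l^*\le y+v<T(\xi_l^*)$. Then $[\xi_l^*,y+v]$ misses $\Gamma+K$. Hence $\xi_l^*\notin K$, and $[\xi_l^*-v,y]$ misses $\Gamma$. This shows that
\begin{equation}\label{eq:w}
w_l(y+v)\le P(\xi_l^*\notin K,\ \xi_l^*-v\in I(y)),\qquad y\in\R,\ v\in K.
\end{equation}
Taking $v=0$, we find that $w_l\le\eta$ everywhere.

For each component $I$, define
\[
A_{l,I}=\min\big\{\eta,\ P(\xi_l^*\notin K,\ \xi_l^*-\xi_l'\in I\mid\xi_l')\big\}.
\]
For fixed $I$, these variables are independent, lie in $[0,\eta]$, and satisfy $\sum_l\E A_{l,I}\le M(I)\le\eta$. As $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(\sum_lA_{l,I}/\eta)\le e^2$. Jensen's inequality then gives
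\begin{equation}\label{eq:max}
\E\max_I\sum_lA_{l,I}\le\eta\{2+\log(|\Gamma|+1)\}\le C\eta L.
\end{equation}

We now interpolate, as in Russo's formula. For $\theta\in[0,1]$, let $\zeta_l$ equal $T(\xi_l')$ with probability $\theta$ and $\xi_l'$ otherwise, using independent coins. Fix $s$ and put $Q(\theta)=P(\sum_l\zeta_l\le s)$ and $Y=s-\sum_l\zeta_l$. The probability $Q(\theta)$ is multilinear in the biases of the coins, so
\[
-Q'(\theta)=\sum_l\E\,w_l\Big(s-\sum_{i\ne l}\zeta_i\Big)=\E\sum_lw_l(Y+\zeta_l).
\]
In the last sum, the terms with $\xi_l'\notin K$ contribute at most $\eta\sum_lP(\xi_l'\notin K)\le C\eta L^2$. If $\xi_l'\in K$, then $\zeta_l=\xi_l'$. In that case \eqref{eq:w}, which holds for every $y$, gives $w_l(Y+\zeta_l)\le A_{l,I(Y)}$, where $A_{l,\emptyset}=0$. By \eqref{eq:max}, these terms contribute at most $C\eta L$. Integrating over $\theta$ proves \eqref{eq:round}.

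\emph{Step 3: comparison of the rounded sums.} Each $T(\xi_l^*)$ has a decomposition $v_l+s_l$ as in Lemma~\ref{lem:contain}, with the elements of $\Gamma$ and $u_1,\dots,u_r$ as generators. With probability at least $1-C\eps$, the variable $x-\tilde S^*$ thus lies in a fixed $(R,B)$-progression with $R\le CL^2/\eta$. The corresponding function $\phi$ from Lemma~\ref{lem:minorant} satisfies $\|\phi\|_A\le CL^3/\eta$.

By Lemma~\ref{lem:product} with $j_{pq}\equiv0$, the characteristic functions of $\tilde S$ and $\tilde S^*$ differ by at most $\eps$. Using \eqref{eq:round} in the last line, we obtain
\begin{align*}
P(S<x)\ge P(\tilde S<x)\ge\E\phi(x-\tilde S)&\ge\E\phi(x-\tilde S^*)-C\eps L^3/\eta\\
&\ge P(\tilde S^*\le x-1)-C\eps L^3/\eta\\
&\ge P(S^*\le x-1)-C\eta L^2-C\eps L^3/\eta.
\end{align*}
Our choice of $\eta$ makes both error terms equal to $C\eps^{1/2}L^{5/2}$.
\end{proof}

From here on the signs are random again.

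\begin{proof}[Proof of Corollary~\ref{cor:limits}]
By Theorem~\ref{thm:main}(i), we may replace $S$ by $S^*$. From \eqref{eq:V}, $2V/m\Longrightarrow Z^2-1$ and $N_\pm/N\to1/2$ in probability.

(i) Let $\varphi_+$ and $\varphi_-$ be the characteristic functions of $g_n$ at a uniform even and a uniform odd permutation. Then
\[
\E e^{itS^*}=\E\big[\varphi_+(t)^{N_+}\varphi_-(t)^{N_-}\big].
\]
Suppose this converges to a characteristic function $\chi(t)$. Its modulus is at most $|\varphi_\pm(t)|^{N/3}+o(1)$, so $\liminf|\varphi_\pm(t)|^{2N}\ge|\chi(t)|^6$. By Fatou's lemma and the truncation inequality for characteristic functions, the symmetrizations of the laws with characteristic functions $\varphi_\pm^N$ are tight. These laws themselves are then tight after centering at medians. We can therefore choose constants $c_\pm=c_\pm(n)$ and a subsequence along which, for $\psi_\pm(t)=e^{-itc_\pm}\varphi_\pm(t)$, both $\psi_+^N$ and $\psi_-^N$ converge to characteristic functions.

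Convergence of such powers implies that $N(\psi_\pm-1)$ converges to a continuous function $\ell_\pm$, and that $\exp(\ell_\pm)$ is an infinitely divisible characteristic function \citep[Section~XVII.1]{Feller}. Hence $\psi_\pm(t)^{N_\pm}\to\exp\{\ell_\pm(t)/2\}$ in probability. With $a_n=N(c_++c_-)/2$ and $b_n=(c_+-c_-)/2$, we get
\[
\E e^{itS^*}=\exp\Big\{\frac{\ell_+(t)+\ell_-(t)}2\Big\}\,\E e^{it(a_n+b_nV)}+o(1).
\]
The first factor is an infinitely divisible characteristic function and has no zeros. So $a_n+b_nV$ converges weakly. By convergence of types, its limit is of the form $a+\beta Z^2$, with $\beta=0$ if the limit is degenerate. This proves the first claim.

Conversely, let $I$ and $\beta$ be given. For each $m$, let $F_m$ be the $N$-th convolution root of the law of $I+\beta$. Define $g_n^0$ by assigning the quantiles of $F_m$ at the levels $(2j-1)/n!$, $1\le j\le n!/2$, once to the even and once to the odd permutations. For fixed $m$, the law of $g_n^0(\Pi)$ tends to $F_m$. If $m(n)\to\infty$ slowly enough, its $N$-fold convolution therefore tends to the law of $I+\beta$. Take $g_n=g_n^0+(2\beta/m)\sgn$. Then $S^*$ is the sum of $2\beta V/m$ and an independent variable that has this convolution as its law. Thus $S^*\Longrightarrow I+\beta Z^2$.

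(ii) Now put $b_n=\E[g_n(\Pi)\sgn\Pi]\in[-1,1]$ and $g_n^0=g_n-b_n\sgn$. On each parity class, $g_n^0$ has mean zero and variance at most two. Let $\psi_\pm$ be the characteristic functions of $g_n^0/\sqrt N$ on the two classes, and let $\psi=(\psi_++\psi_-)/2$. Since $|\psi_\pm(t)-1|\le t^2/N$, we have $\psi_+(t)^{N_+}\psi_-(t)^{N_-}-\psi(t)^N\to0$ in probability. It follows that
\begin{equation}\label{eq:factor}
\E e^{itS^*/\sqrt N}=\psi(t)^N\,\E e^{itb_nV/\sqrt N}+o(1).
\end{equation}
The laws with characteristic functions $\psi^N$ have mean zero and variance at most one, so they are tight.

Suppose that $S^*/\sqrt N\Longrightarrow Z$, and let $b$ be a limit point of $(b_n)$. By \eqref{eq:factor}, the law of $b(Z^2-1)/\sqrt2$ is a convolution factor of the standard normal law. Cram\'er's decomposition theorem forces $b=0$. Hence $b_n\to0$ is necessary.

Assume then that $b_n\to0$. The normalized sums of $N$ i.i.d.\ copies of $g_n(\Pi)$ and of $g_n^0(\Pi)$ differ by $|b_n|$ in $L^2$. By \eqref{eq:factor}, $S^*/\sqrt N$ has the same weak limits as these sums. The Lindeberg--Feller theorem shows that they converge to $Z$ if and only if the second condition in the corollary holds.
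\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
We may assume that $g(\Pi)$ has mean zero and variance one. Given the signs, the terms of $S^*$ are independent. Because $g$ is balanced, each has mean zero, variance one, and third absolute moment at most $2\beta_3(g)$. The Berry--Esseen theorem gives $d_K(S^*/\sqrt N,Z)\le C\beta_3(g)/m$.

By Theorem~\ref{thm:main}(i), Lemma~\ref{lem:smoothing} applies to $X=S/\sqrt N$ and $Y=S^*/\sqrt N$. Take $c=0$, $a=n^{-1/2}$ and $b=n^{1/4}$. The second term of the bound is at most $a+2d_K(Y,Z)$, and the third is at most $b^{-2}$. This proves the inequality. The claim about $S_h$, $T_h$ and $Z_h$ follows from Lemma~\ref{lem:U}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
When computed from the $\Pi_*^{(pq)}$, the p-values are independent and uniform given the signs. Fisher's statistic is then exactly $\chi^2_{2N}$. Integrating $\exp(-2it\log P_{pq})$ over $\Xi_{pq}$ leaves a function of $\Pi^{(pq)}$ with modulus at most one. So Theorem~\ref{thm:main}(i) bounds the difference of the two characteristic functions by $2/\sqrt{n-1}$. The $\chi^2_{2N}$ law has variance $4N$ and a density bounded by $C/\sqrt N$. The claim follows from Lemma~\ref{lem:smoothing} with $c=2N$, $a=\sqrt{N/n}$ and $b=n^{1/4}\sqrt N$.
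\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\Pi^{(pq)}(1)=1$ exactly when variables $p$ and $q$ attain their minima at the same observation. Thus $S=\sum_{i=1}^n\binom{M_i}2$, where $(M_1,\dots,M_n)$ is multinomial with $m$ trials and equal cell probabilities. A fraction $1/n$ of each parity class fixes the point $1$, so $S^*$ is binomial with parameters $N$ and $1/n$.

(i) For $m=\lceil\sqrt n\rceil$,
\begin{align*}
\log P(S=0)&=\sum_{j=1}^{m-1}\log\Big(1-\frac jn\Big)=-\frac Nn-\frac1{6\sqrt n}+O(n^{-1}),\\
\log P(S^*=0)&=N\log\Big(1-\frac1n\Big)=-\frac Nn+O(n^{-1}).
\end{align*}
The claim follows because $N/n\to1/2$.

(ii) Pearson's statistic for the counts $M_i$ equals $2nS/m+n-m$. It is at most $n-1$ exactly when $S\le N/n$. Letting $m\to\infty$ with $n$ fixed, we obtain
\[
P(S\le N/n)-P(S^*\le N/n)\longrightarrow P(\chi^2_{n-1}\le n-1)-\tfrac12.
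\]
The $\chi^2_{n-1}$ law has skewness $\sqrt{8/(n-1)}$. By the one-term Edgeworth expansion, the right side is $(1+o(1))(3\sqrt{\pi n})^{-1}$.
\end{proof}

\end{document}
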